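# A Short Proof of Royen's (p−1)-Variate Integral for the Non-Central Multivariate Gamma Distribution

Claude

*Autonomous unpublished manuscript*

Royen represented the distribution function of the $p$-variate non-central gamma distribution by an integral over $(-\pi,\pi]^{p-1}$. Here this formula is proved by a single Laplace transformation, in which Cauchy's integral formula removes all the angles at once. No preliminary $p$-variate representation is required. The proof holds for every shape parameter $\alpha>0$ (signed measures being admitted), every positive definite covariance matrix and every positive semi-definite non-centrality matrix, real or complex. It needs only a weaker condition on the radius of integration than the original one.

## 1. Introduction and Notation

For a square matrix $A$ we write $|A|$ for the determinant, $\|A\|$ for the spectral norm and $\operatorname{etr}(A)$ for $\exp(\operatorname{tr}A)$. A star on a matrix or column denotes the conjugate transpose, $I$ is an identity matrix, and $\mathcal C_k=(-\pi,\pi]^k$. We abbreviate "Laplace transform" by Lt and "cumulative distribution function" by cdf. "For large $t$" means that all components $t_j$ exceed some constant.

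Let $\alpha>0$, and let $\Sigma>0$ and $\Delta\ge0$ be real symmetric or complex Hermitian $(p\times p)$-matrices. The $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution is the measure $\mu$ on $[0,\infty)^p$ with the Lt

$$\hat g(t)=|I+\Sigma T|^{-\alpha}\operatorname{etr}\big(-T(I+\Sigma T)^{-1}\Delta\big),\qquad T=\operatorname{diag}(t_1,\dots,t_p).\tag{1.1}$$

Its cdf is $G(x;\alpha,\Sigma,\Delta)=\mu([0,x_1]\times\dots\times[0,x_p])$. The basic example is half the diagonal of a real non-central Wishart matrix with $2\alpha$ degrees of freedom. For some parameters $\mu$ is not positive, so signed measures are admitted, as in [4] and [5]. We use only that the Laplace integral of $\mu$ converges absolutely and equals (1.1) for large $t$.

The main result of Royen [5], theorem 4 there, expresses $G$ as an integral over $\mathcal C_{p-1}$. With another convention for $\Delta$, the real case already appears as formula (39) in [4]. For surveys of this and related formulas see section 4.9.1 of [1], and [2]. The proofs in [4] and [5] are essentially the same, and we know of no other. First a representation over $\mathcal C_p$ is obtained by expanding the Lt into a $p$-fold series and inverting it termwise. Its integrand is then factorized by a block inversion, and a singularity in the last variable is shown to lie inside the circle of integration. Finally, the contour integral around this singularity is evaluated by a further double series.

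In section 3 we transform the $(p-1)$-variate integral itself. The transformation in $x_1,\dots,x_{p-1}$ produces Cauchy kernels, so that the angular integration merely evaluates the rest of the integrand at a real point. What remains is a univariate gamma integral and a Schur complement in a positive definite matrix. Thus the $p$-variate representation, the location of the singularity and the contour integral around it all drop out. Section 4 contains some consequences.

The formula, its kernels with their transforms, and the use of the Schur complement are due to Royen. He also verifies many other identities by Laplace transformation, e.g. in lemma 3 of [4] and theorem 1 of [6]. Combining the Lt with Cauchy's formula is the classical device behind the Borel–Pólya representation of entire functions of exponential type (chapter 5 of [3]). The contribution of this note is the direct route from these ingredients to the theorem. No result of [4], [5] or [6] is assumed.

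## 2. Special Functions and Two Standard Facts

Let $g_\alpha(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ and $G_\alpha(x)=\int_0^xg_\alpha(\xi)\,d\xi$. Royen's kernels are

$$\mathcal G_\alpha(x,y)=\sum_{n=0}^\infty G_{\alpha+n}(x)\,y^n,\qquad G^*_\alpha(x,y)=\sum_{n=0}^\infty G_{\alpha+n}(x)\,\frac{y^n}{n!}.\tag{2.1}$$

The second one enters his formula only through the function

$$H_\alpha(x;a,q):=\sum_{n=0}^\infty\frac{q^n}{n!}\int_0^xe^{a\xi}g_{\alpha+n}(\xi)\,d\xi=(1-a)^{-\alpha}\,G^*_\alpha\Big((1-a)x,\frac q{1-a}\Big),\tag{2.2}$$

where $x\ge0$ and $a,q\in\mathbb C$. For $a\neq1$ the last equality is the substitution $\eta=(1-a)\xi$, with the same argument of $1-a$ in all powers. For $a=1$ the right-hand side is read as its limit, as in [5].

Since $G_{\alpha+n}(x)\le x^{\alpha+n}/\Gamma(\alpha+n+1)$, the series for $\mathcal G_\alpha$ and $H_\alpha$ converge locally uniformly. Both functions are therefore continuous, and they are entire in $y$ and in $(a,q)$ respectively. Termwise comparison gives

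$$|\mathcal G_\alpha(x,y)|\le\mathcal G_\alpha(x,m),\qquad|H_\alpha(x;a,q)|\le H_\alpha(x;m,m)\qquad\text{if }|y|,|a|,|q|\le m.\tag{2.3}$$

Let $t,w>0$ and $s=1+t/w^2$. For real $a<s$, the function $x\mapsto\int_0^{w^2x}e^{a\xi}g_{\alpha+n}(\xi)\,d\xi$ has the Lt $t^{-1}(s-a)^{-\alpha-n}$. Summing a geometric and an exponential series, we get

$$t\int_0^\infty e^{-tx}\,\mathcal G_\alpha(w^2x,y)\,dx=\frac{s^{-\alpha}}{1-y/s},\qquad|y|<s,\tag{2.4}$$

$$t\int_0^\infty e^{-tx}H_\alpha(w^2x;a,q)\,dx=(s-a)^{-\alpha}\exp\Big(\frac q{s-a}\Big),\qquad a<s,\ q\ge0.\tag{2.5}$$

Apart from Fubini's theorem, two textbook facts are used.

**Cauchy's formula.** Let $h(y_1,\dots,y_k)$, regarded as a function of the variables $z_j=1/y_j$, be holomorphic near the closed polydisc $\max|z_j|\le1/r$. Then, with $y_j=re^{i\varphi_j}$,

$$\frac1{(2\pi)^k}\int_{\mathcal C_k}h(y_1,\dots,y_k)\prod_{j=1}^k\frac{d\varphi_j}{1-y_j/s_j}=h(s_1,\dots,s_k),\qquad s_1,\dots,s_k>r.\tag{2.6}$$

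This is the usual formula for a disc, applied in each $z_j$ at the point $1/s_j$.

**Uniqueness of the Lt.** If the Laplace integrals of two functions on $(0,\infty)^p$ converge absolutely and agree for large $t$, then the functions agree almost everywhere. If both are right-continuous, they agree everywhere.

## 3. The Integral Representation and Its Proof

Let $p\ge2$ and let $W=\operatorname{diag}(w_1,\dots,w_p)>0$ be any scale matrix. Following [5], put

$$B=(W\Sigma W)^{-1}-I=\begin{pmatrix}B_{pp}&b_p\\b_p^*&b_{pp}\end{pmatrix},\qquad D=W^{-1}\Sigma^{-1}\Delta\Sigma^{-1}W^{-1}=\begin{pmatrix}D_{pp}&d_p\\d_p^*&d_{pp}\end{pmatrix},\tag{3.1}$$

with blocks $B_{pp},D_{pp}$ of order $p-1$, and let $c=|W\Sigma W|^{-\alpha}\operatorname{etr}(-\Delta\Sigma^{-1})$. For $y=(y_1,\dots,y_{p-1})$ and $Y=\operatorname{diag}(y)$ define

$$\begin{aligned}
y_0(y)&=b_p^*(Y+B_{pp})^{-1}b_p-b_{pp},\\
q(y)&=\big(b_p^*(Y+B_{pp})^{-1},\,-1\big)\,D\begin{pmatrix}(Y+B_{pp})^{-1}b_p\\-1\end{pmatrix},\\
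L_\alpha(y)&=\operatorname{etr}\big((Y+B_{pp})^{-1}D_{pp}\big)\,|I+B_{pp}Y^{-1}|^{-\alpha}.
\end{aligned}\tag{3.2}$$

The last power is the branch with the value 1 at $Y^{-1}=0$. Explicitly, it is $\operatorname{etr}(-\alpha\log(I+B_{pp}Y^{-1}))$, with the logarithm given by its power series.

**Theorem.** Let $\alpha>0$, $\Sigma>0$, $\Delta\ge0$ and $r>\|B_{pp}\|$. Then, with $y_j=re^{i\varphi_j}$, we have for all $x_1,\dots,x_p>0$

$$G(x;\alpha,\Sigma,\Delta)=\frac c{(2\pi)^{p-1}}\int_{\mathcal C_{p-1}}L_\alpha(y)\,H_\alpha\big(w_p^2x_p;y_0(y),q(y)\big)\prod_{j=1}^{p-1}\mathcal G_\alpha(w_j^2x_j,y_j)\,d\varphi_j.\tag{3.3}$$

**Remark.** By (2.2), this is the formula of theorem 4 in [5]. It is stated there for $r>\|B\|$, which implies $r>\|B_{pp}\|$.

**Proof.** Let $F(x)$ denote the right-hand side of (3.3), and $\hat F$ its Lt.

With $Z=Y^{-1}$ we have $(Y+B_{pp})^{-1}=Z(I+B_{pp}Z)^{-1}$, and $\|B_{pp}Z\|<1$ near the polydisc $\max|z_j|\le1/r$. Hence $y_0$, $q$ and $L_\alpha$ are holomorphic there as functions of the $z_j$, and on the polydisc their moduli have a common bound $m\ge r$. In particular, $F$ is continuous. Take any $t_1,\dots,t_p>0$ with $s_j:=1+t_j/w_j^2>m$. By (2.3)–(2.5), the integrand of (3.3) has a majorant which is free of the angles and has a finite Lt at $t$. So $\hat F(t)$ converges absolutely, and we may integrate in any order.

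Integrate first over $x_1,\dots,x_{p-1}$. By (2.4), each factor $\mathcal G_\alpha(w_j^2x_j,y_j)$ becomes $t_j^{-1}s_j^{-\alpha}(1-y_j/s_j)^{-1}$. By (2.6), the integration over the angles then replaces $y$ by $s'=(s_1,\dots,s_{p-1})$. Thus, with $y_0=y_0(s')$ and $q=q(s')$ from now on,

$$t_1\cdots t_p\,\hat F(t)=c\,|A_{pp}|^{-\alpha}\operatorname{etr}(A_{pp}^{-1}D_{pp})\cdot t_p\int_0^\infty e^{-t_px_p}H_\alpha(w_p^2x_p;y_0,q)\,dx_p,\tag{3.4}$$

where $A_{pp}$ is the leading block of order $p-1$ in

$$A:=\operatorname{diag}(s_1,\dots,s_p)+B=W^{-1}(\Sigma^{-1}+T)W^{-1}>0.$$

The power in (3.4) is the positive one, because $B_{pp}Z$ has real eigenvalues when $Z>0$.

By the definitions of $y_0$ and $q$, the matrix $U=\begin{pmatrix}I&-A_{pp}^{-1}b_p\\0&1\end{pmatrix}$ satisfies

$$U^*AU=\begin{pmatrix}A_{pp}&0\\0&s_p-y_0\end{pmatrix},\qquad U^*DU=\begin{pmatrix}D_{pp}&\cdot\\\cdot&q\end{pmatrix}.$$

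Therefore $s_p-y_0>0$ and $q\ge0$. Since this congruence changes neither $|A|$ nor $\operatorname{tr}(A^{-1}D)$, we also have

$$|A|=|A_{pp}|\,(s_p-y_0),\qquad\operatorname{tr}(A^{-1}D)=\operatorname{tr}(A_{pp}^{-1}D_{pp})+\frac q{s_p-y_0}.$$

Inserting (2.5) into (3.4) now gives

$$t_1\cdots t_p\,\hat F(t)=c\,|A|^{-\alpha}\operatorname{etr}(A^{-1}D)=\hat g(t).\tag{3.5}$$

The last equality holds because $|W\Sigma W|\,|A|=|I+\Sigma T|$ and

$$T(I+\Sigma T)^{-1}=T(\Sigma^{-1}+T)^{-1}\Sigma^{-1}=\Sigma^{-1}-\Sigma^{-1}W^{-1}A^{-1}W^{-1}\Sigma^{-1}.$$

By Fubini's theorem, the right-continuous function $G$ also has the Lt $\hat g(t)/(t_1\cdots t_p)$ for large $t$. Hence $F=G$. □

## 4. Some Consequences and the Complex Wishart Case

**The density.** The derivation of (3.5) does not use the existence of $\mu$. The kernels $\mathcal G_\alpha$ and $H_\alpha$ are the integrals from $0$ of their $x$-derivatives, and these derivatives satisfy the same termwise comparisons as in (2.3). Differentiating the kernels in (3.3) therefore yields a density with the cdf $F$ and with the absolutely convergent Lt $\hat g(t)$ for large $t$. This density is real, since $\hat g$ is real. So a signed measure as required in section 1 exists for every $\alpha>0$.

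**The radius for $p\le3$.** Let $\Sigma^{-1}=(\sigma^{ij})$ and choose $w_j^2=\sigma^{jj}$. Then $Q=(q_{ij})=I+B$ is positive definite with unit diagonal. For $p=2$ we have $B_{pp}=0$, so formula (5.7) of [5] holds with every $r>0$. For $p=3$ we have $\|B_{pp}\|=|q_{12}|<1$, so formula (5.8) of [5] always holds with $r=1$. For example, if all off-diagonal elements of $Q$ equal $0.9$, the condition $r>1.8$ is replaced by $r>0.9$. This wider range could also be deduced from Royen's statement by moving the contours, since $H_\alpha$ is entire in $(a,q)$.

**The $p$-variate integral.** The representation from which the earlier proof starts now follows as a corollary. Apply the theorem in dimension $p+1$ to the block diagonal matrices $\Sigma\oplus1$, $\Delta\oplus0$ and $W\oplus1$. Then $y_0=q=0$, and the factor $H_\alpha(x_{p+1};0,0)=G_\alpha(x_{p+1})$ cancels from both sides. With $Y=\operatorname{diag}(y_1,\dots,y_p)$ and $r>\|B\|$ there remains

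$$G(x;\alpha,\Sigma,\Delta)=\frac c{(2\pi)^p}\int_{\mathcal C_p}\frac{\operatorname{etr}\big((Y+B)^{-1}D\big)}{|I+BY^{-1}|^\alpha}\prod_{j=1}^p\mathcal G_\alpha(w_j^2x_j,y_j)\,d\varphi_j.\tag{4.1}$$

This is formula (4.10) of [5], which contains theorem 3 of that paper.

**Complex Wishart matrices.** Let the $\nu$ columns of $X$ be independent circular complex Gaussian vectors with a common covariance matrix $\Sigma>0$, and let $M=E(X)$. By the classical formula for Hermitian forms in such vectors [7], the diagonal of $XX^*$ has the Lt (1.1) with $\alpha=\nu$ and $\Delta=MM^*$. As Hermitian matrices were allowed throughout, its cdf is given by (3.3). This is the extension in section 6 of [5].
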